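\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\vh}{\bm{h}}
\newcommand{\ve}{\bm{e}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\title{Nested Graph Neural Networks\\ Distinguish Regular Graphs by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without features, a message passing graph neural network (GNN) gives all $n$-node $r$-regular graphs the same representation. Zhang and Li showed that their Nested GNN (NGNN) distinguishes almost all pairs of such graphs when $3\le r<(2\log n)^{1/2}$. Their proof separates individual nodes, and relies on an imported analysis of neighborhoods with more than $\sqrt n$ nodes. We give a short, self-contained proof that separates the graphs directly by \textit{one integer}: the number of nodes whose rooted subgraph is a complete tree plus one edge. One layer of message passing determines this integer. Switching two edges increases it while hardly changing its distribution, so none of its values is likely. The proof consists of two elementary counts and the Cauchy--Schwarz inequality. It also gives a stronger theorem. One layer suffices, the degree may be as large as $n^{1/10}$, the subgraph height may grow arbitrarily slowly, and height one is enough when the degree tends to infinity.
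\end{abstract}

\section{Introduction}

Regular graphs are a standard test of the representation power of graph neural networks. Message passing GNNs are no more discriminative than the 1-dimensional Weisfeiler-Lehman test~\citep{xu,morris}, which cannot separate two regular graphs of the same size and degree. Nested Graph Neural Networks (NGNNs), introduced by Zhang and Li~\citep{ngnn}, run a GNN inside the \textit{rooted subgraph} around each node and pool the results. The main theorem of~\citep{ngnn} states that an NGNN distinguishes almost all pairs of $n$-node $r$-regular graphs.

The original proof shows that a given node of the first graph is represented differently from \textbf{every} node of the second. This requires rooted subgraphs large enough to identify their roots, and fine probability estimates for them. However, two multisets can be different even when they have the same elements. It is enough that one kind of element occurs a different number of times.

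We build a proof on this observation. Call a node \textit{special} if its rooted subgraph is a complete tree with one extra edge between two leaves. For example, at height one, all six nodes of the triangular prism are special, while no node of $K_{3,3}$ is. An NGNN can count special nodes, since it sees how many nodes and edges each rooted subgraph has. The task is then to show that two independent random regular graphs rarely have the same count.

One might expect this to require a limit theorem for the count. A \textbf{single switching} is enough. Pick a node whose surroundings form a tree, and exchange the endpoints of two edges so that the node becomes special. The count strictly increases. Yet a random graph already has so many special nodes that the distribution of the count hardly changes. These two facts are compatible only if every value of the count has small probability.

This approach has three advantages. Firstly, it is complete in under two pages and quotes no result on random graphs. Secondly, it works directly with simple graphs, so it needs neither the configuration model nor the enumeration of regular graphs. Thirdly, it asks the network to compute only degrees, so there is no propagation of hidden states to analyze.

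\section{Preliminaries}

\subsection{Notation and problem definition}

Let $\cG$ be the set of simple $r$-regular graphs on $\{1,\dots,n\}$, where $n>r\ge3$ and $nr$ is even. As in~\citep{ngnn}, a fraction of pairs of graphs means a probability for two independent uniform elements of $\cG$. The \textit{height-$h$ rooted subgraph} $G_v^h$ is the subgraph of $G$ induced by the nodes at distance at most $h$ from $v$.

A walk is \textit{non-backtracking} if it never uses the same edge in two consecutive steps. Every $G\in\cG$ has exactly $r(r-1)^i$ non-backtracking walks of length $i+1$ from each node, and exactly $nr$ oriented edges. We write $t_+=\max(t,0)$.

\subsection{Nested graph neural networks}

An NGNN with height $h$ and $T$ layers keeps a state $\vh^t_{u,v}$ for each root $v$ and each node $u$ of $G_v^h$. The initial states are node features, and $\ve_{uw}$ denotes an edge feature. Features come from a countable space and may be constant. The network computes
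\begin{align*}
\vh_{u,v}^{t+1}&=U_t\Big(\vh^t_{u,v},\sum_{w:\,uw\in E(G_v^h)}M_t(\vh^t_{u,v},\vh^t_{w,v},\ve_{uw})\Big),\qquad 0\le t<T,\\
\vh_v&=R_0\big(\{\vh^T_{u,v}\mid u\in G_v^h\}\big),\qquad
\vh_G=R_1\big(\{\vh_v\mid v\in G\}\big),
\end{align*}
where the braces denote multisets. It \textit{distinguishes} $G$ and $H$ if $\vh_G\ne\vh_H$.

\begin{definition}[\citep{ngnn}]
An NGNN is \textbf{proper} if $R_0$ and $R_1$ are injective on multisets, and each new state of a node is an injective function of its old state and the multiset of its neighbors' states and edge features.
\end{definition}

Proper NGNNs exist for all $n,h,T$ by a standard construction~\citep{zaheer,xu}. Enumerate the countably many inputs and encode the $i$-th as $(n+1)^{-i}$. The sum of the codes of at most $n$ inputs then lists their multiplicities as digits in base $n+1$. Use such sums for the messages and the poolings, and any injection for $U_t$.

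\section{Distinguishing regular graphs by counting}

This section explains what makes the earlier argument difficult, defines the count that replaces it, and states the results.

\subsection{Limitations of the node-level argument}

The proof in~\citep{ngnn} ends with a union bound over the $n$ nodes of the second graph. It therefore needs two rooted subgraphs to receive the same representation with probability $o(1/n)$. This forces the height up to about $\frac12\log n/\log(r-1)$, since much smaller subgraphs are usually identical trees. At that height, one has to control the edges between many consecutive distance levels, a step that~\citep{ngnn} takes from the proof of Theorem~3.3 in~\citep{de}. One must then show that message passing, which is not given the levels, detects a difference in these edges. A graph-level count needs none of these steps.

\subsection{Special nodes}\label{sec:special}

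Fix a height $h\ge1$ and put
\[
q=(r-1)^h,\qquad m=1+r\sum_{i=0}^{h-1}(r-1)^i=1+\frac{r(q-1)}{r-2}\le 3q .
\]
Thus $m$ is the size of the complete $r$-regular tree of height $h$, and every $G_v^h$ has at most $m$ nodes.

\begin{definition}
\textbf{(Special node)} A node $v$ of $G\in\cG$ is special if $G_v^h$ has exactly $m$ nodes and exactly $m$ edges. The number of special nodes is denoted by $S(G)$.
\end{definition}

If $v$ is special, a breadth-first tree of $G_v^h$ has $m$ nodes, so it contains all $r$ edges at each node of depth less than $h$. Exactly one edge of $G_v^h$ is left over. It is the only edge joining two nodes at distance $h$ from $v$, and we call it the \textit{extra edge} of $v$.

\subsection{The representation power of one layer}

The statement to be proved is Theorem~1 of~\citep{ngnn}.

\begin{theorem}[Zhang and Li]\label{thm:source}
Fix $0<\epsilon<1$ and let $3\le r<(2\log n)^{1/2}$. Some proper NGNN with height at most $\lceil(\frac12+\epsilon)\frac{\log n}{\log(r-1-\epsilon)}\rceil$ and with at most $\lceil\epsilon\frac{\log n}{\log(r-1-\epsilon)}\rceil$ layers distinguishes a $1-o(1)$ fraction of the pairs of $n$-node $r$-regular graphs.
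\end{theorem}

We obtain it from the following explicit bound.

\begin{theorem}\label{thm:main}
Let $r\ge3$, $h\ge1$ and $n\ge(r-1)^{10h}$. Every proper NGNN with height $h$ and at least one layer fails to distinguish at most a $9(r-1)^{-h/2}$ fraction of the pairs of $n$-node $r$-regular graphs.
\end{theorem}

Appendix~\ref{app:proof} proves both theorems in full. Theorem~\ref{thm:main} goes beyond Theorem~\ref{thm:source} in three ways. Firstly, \textbf{one layer} always suffices. Secondly, for fixed $r$ the height may tend to infinity \textbf{arbitrarily slowly}. Thirdly, all degrees $3\le r\le n^{1/10}$ are covered, and \textbf{height one} suffices if $r\to\infty$ in this range.

\subsection{Discussion}

\textbf{Height.} Within the range of Theorem~\ref{thm:main}, and in the absence of features, the condition $(r-1)^h\to\infty$ is also necessary. For fixed $r$ and $h$, the numbers of cycles of lengths $k=3,\dots,2h+1$ in a uniform $G\in\cG$ converge jointly to independent Poisson variables with means $(r-1)^k/(2k)$~\citep{bollobas80,wormald}. So with probability bounded away from zero, neither graph of a pair has such a cycle. All their rooted subgraphs are then the same tree, and the NGNN fails. The proofs of the theorems do not use this remark.

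\textbf{Features.} The count $S(G)$ is recovered from degrees alone. The theorems therefore hold for arbitrary features from a countable space, even if these depend on the two graphs or on the root.

\textbf{Scope.} Like Theorem~\ref{thm:source}, our result concerns whole graphs. It does not reprove the node-level lemma of~\citep{ngnn}, and at our heights most nodes have identical rooted subgraphs. The constants $9$ and $10$ are chosen to keep the arithmetic short, and the bound is informative only for very large $n$.

\section{Related work}

The node-level approach goes back to Bollob\'as~\citep{bollobas82}, who showed that distance sequences identify the nodes of almost every regular graph. Li et al.~\citep{de} adapted it to GNNs with distance features, and Zhang and Li~\citep{ngnn} built on their estimates. Feng et al.~\citep{feng} use distance sequences and the configuration model to analyze one-layer $K$-hop GNNs. They state the smaller failure probability $o(n^{-1/2})$, but their network is given the distances to the root and has radius about $\frac12\log n/\log(r-1)$. Zhang and Li suggested that one layer can be enough for NGNN, and their simulations showed that small heights already separate whole graphs. Theorem~\ref{thm:main} proves asymptotic versions of both observations. We know of no earlier proof of Theorem~\ref{thm:source} that avoids separating nodes.

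The closest work in mathematical content concerns short cycles, since a special node lies on or near a short odd cycle. The Poisson limit of~\citep{bollobas80,wormald} was extended to growing degrees and lengths by McKay, Wormald and Wysocka~\citep{mww} using switchings, and further by Johnson~\citep{johnson} using Stein's method. These results already show that short cycle counts are spread out. Their proofs must control overlapping cycles and ensure that a switching creates or destroys exactly one short cycle. We need only that our count goes up, by an amount small compared with its mean. Isaev et al.~\citep{isaev} use triangle counts to start color refinement on random regular graphs of growing degree, and also prove anti-concentration by switchings. Their goal is canonical labelling, with refinement run on the whole graph.

The tools we combine have known sources. Lemma~\ref{lem:open} is a standard switching count in the style of McKay~\citep{mckay}. Lemma~\ref{lem:close} constructs an approximate size-bias coupling. Ghosh and Goldstein~\citep{ghosh} showed that bounded size-bias couplings give concentration, which is the idea behind the first half of Lemma~\ref{lem:atom}. Cook, Goldstein and Johnson~\citep{cook} built such couplings for regular graphs from switchings. The second half of Lemma~\ref{lem:atom} is a one-sided form of a principle developed by Chatterjee~\citep{chatterjee}: a random variable must fluctuate if a perturbation changes its value while nearly preserving its law. Our contribution is the reduction to the count $S$, for which each of these steps takes only a few lines.

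\section{Conclusions}

We have given an elementary proof that NGNNs distinguish almost all pairs of regular graphs. The network counts special nodes, and one switching shows that this count has no likely value. The proof covers a wider range of degrees than the original theorem, with smaller subgraphs and a single layer.

\appendix

\section{Proof of Theorems~\ref{thm:source} and~\ref{thm:main}}\label{app:proof}

The proof has four steps. Lemma~\ref{lem:read} shows that the network determines $S$. Lemma~\ref{lem:open} uses the switching $\{ab,xy\}\to\{ax,by\}$ to open a cycle, which bounds the mean of $S$ and shows that most neighborhoods are trees. Lemma~\ref{lem:close} runs the same switching backwards to increase $S$. Lemma~\ref{lem:atom} deduces that no value of $S$ is likely.

Throughout, $q$ and $m$ are as in Section~\ref{sec:special}, we assume $n\ge q^{10}$, and probabilities refer to a uniform $G\in\cG$. We set
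\[
\mu=rq^2/2,\qquad \delta=10/q,
\]
and we use the bounds $q\ge 2h\ge2$ and $r\le\frac32(r-1)\le\frac32q$.

\begin{lemma}\label{lem:read}
For a proper NGNN with height $h$ and $T\ge1$ layers, $\vh_G$ determines $S(G)$.
\end{lemma}

\begin{proof}
The state $\vh^T_{u,v}$ determines the multiset aggregated in the last layer, whose size is the degree of $u$ in $G_v^h$. So $\vh_v$ determines the degree sequence of $G_v^h$, and hence whether $v$ is special. Finally, $\vh_G$ determines the multiset of all $\vh_v$.
\end{proof}

For the first count we need a way to record a cycle near a node.

\begin{definition}
A \textbf{closed $(i,j)$-pair} at $v$ is an ordered pair $(P,Q)$ of paths from $v$, of lengths $i$ and $j$, whose last nodes are joined by an edge lying on neither path. The paths may overlap.
\end{definition}

\begin{lemma}\label{lem:open}
We have $\E S(G)\le(1+\delta)\mu$. Moreover, for each node $v$, the subgraph $G_v^{3h+1}$ is a tree with probability at least $1-9/q$.
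\end{lemma}

\begin{proof}
Fix $v$ and $0\le i,j\le3h+1$, and let $c_{ij}$ be the expected number of closed $(i,j)$-pairs at $v$. Take a graph $G$ and such a pair $(P,Q)$, with last nodes $a,b$. Choose an oriented edge $(x,y)$ lying on neither path, such that $x$ is not equal or adjacent to $a$, and $y$ is not equal or adjacent to $b$. The number of choices is at least
\[
nr-2r(r+1)-2(i+j)\ \ge\ r(n-2r-6h-4)\ \ge\ r(n-8q)\ \ge\ \frac{nr}{1+1/q}.
\]
The nodes $a,b,x,y$ are distinct, and replacing $ab,xy$ by $ax,by$ gives a graph in $\cG$. In it, $P$ followed by $x$ and $Q$ followed by $y$ are non-backtracking walks from $v$ of lengths $i+1$ and $j+1$. The new graph and these two walks determine $(G,P,Q,x,y)$. Each graph has $r^2(r-1)^{i+j}$ such pairs of walks, so
\[
c_{ij}\le\Big(1+\frac1q\Big)\frac{r(r-1)^{i+j}}{n}.
\]
If $v$ is special, the two orientations of its extra edge give two closed $(h,h)$-pairs. So $v$ is special with probability at most $c_{hh}/2\le(1+1/q)\mu/n$, and summing over $v$ gives the first claim.

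If $G_v^{3h+1}$ is not a tree, an edge outside a breadth-first tree gives a closed $(i,j)$-pair with $i,j\le3h+1$. Since $\sum_{i\le3h+1}(r-1)^i\le2q^4$, this has probability at most
\[
\sum_{i,j\le 3h+1}c_{ij}\le\frac32\cdot\frac{3q}{2n}\cdot(2q^4)^2=\frac{9q^9}{n}\le\frac9q.\qedhere
\]
\end{proof}

Next we close a cycle at a random node.

\begin{lemma}\label{lem:close}
Jointly with $G$, one can define a random graph $G'\in\cG$ and an event $A$ with $\Prob(A)\ge1-\delta$ such that
\begin{align}
&S(G)<S(G')\le S(G)+\delta\mu&&\text{on }A,\label{eq:up}\\
&\Prob(A\text{ and }G'=H)\le\frac{S(H)}{\mu\,|\cG|}&&\text{for every }H\in\cG.\label{eq:density}
\end{align}
\end{lemma}

\begin{proof}
Given $G$, choose a uniform node $v$ and two independent uniform non-backtracking walks of length $h+1$ from $v$. Let $(a,x)$ and $(b,y)$ be their last steps. Let $A$ be the event that $G_v^{3h+1}$ is a tree and $a\ne b$. When this subgraph is a tree, $a$ and $b$ are independent and uniform among its $r(r-1)^{h-1}\ge q$ nodes of depth $h$. Lemma~\ref{lem:open} therefore gives $\Prob(A)\ge1-9/q-1/q=1-\delta$.

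On $A$, the nodes $x,y$ are children of $a,b$, the four nodes are distinct, and neither $ab$ nor $xy$ is an edge. Obtain $G'\in\cG$ by replacing $ax,by$ with $ab,xy$. Outside $A$, put $G'=G$.

To prove~\eqref{eq:up}, let $W$ be the set of nodes within distance $h$ of $\{a,b,x,y\}$ in $G$. Then $|W|\le4m\le12q\le\delta\mu$. We make three observations.
\begin{enumerate}
\item If $u\notin W$, every node of $G_u^h$ keeps its neighbors, so the rooted subgraph of $u$ is unchanged.
\item If $u\in W$, then $u$ is within distance $2h+1$ of $v$. So $G_u^h$ lies in the tree $G_v^{3h+1}$, and $u$ is not special in $G$.
\item Nodes at distance less than $h$ from $v$ keep their neighbors. So the height-$h$ rooted subgraph of $v$ keeps its $m$ nodes and $m-1$ edges and gains just the edge $ab$. Thus $v\in W$ is special in $G'$.
\end{enumerate}
Hence no special node is lost, and between $1$ and $|W|$ are gained.

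To prove~\eqref{eq:density}, count the outcomes in $A$ with $G'=H$. The node $v$ is special in $H$, which leaves $S(H)$ choices. The pair $(a,b)$ is one of the two orientations of its extra edge, and $(x,y)$ is one of the $nr$ oriented edges of $H$. These data determine $G$. They also determine the two walks, as the paths from $v$ to $x$ and $y$ in the tree $G_v^{3h+1}$. So there are at most $2nrS(H)$ outcomes. Each has probability $1/(|\cG|\,n\,(rq)^2)$, which gives~\eqref{eq:density}.
\end{proof}

The last lemma makes no further use of the graph structure.

\begin{lemma}\label{lem:atom}
For every $s$, we have $\Prob(S(G)=s)\le9/\sqrt q$.
\end{lemma}

\begin{proof}
Put $Z=S(G)/\mu$ and $Z'=S(G')/\mu$, so that $Z<Z'\le Z+\delta$ on $A$. For any function $f\ge0$, multiplying~\eqref{eq:density} by $f(S(H)/\mu)$ and summing over $H$ gives
\begin{equation}\label{eq:bias}
\E[f(Z')\ind_A]\le\E[Zf(Z)].
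\end{equation}
First take $f(t)=(1-t)_+$. Since $f(Z)\le1$, and $f(Z')\ge f(Z)-\delta$ on $A$, the left side of~\eqref{eq:bias} is at least $\E f(Z)-2\delta$. Rearranging gives $\E[(1-Z)_+^2]\le2\delta$. By Lemma~\ref{lem:open} and the Cauchy--Schwarz inequality,
\[
\E(Z-1)_+=\E Z-1+\E(1-Z)_+\le\delta+\sqrt{2\delta}.
\]
Now let $z=s/\mu$ and take $f(t)=\ind_{\{t>z\}}$. On $A$, the inequality $Z\ge z$ implies $Z'>z$. So~\eqref{eq:bias} gives
\[
\Prob(Z\ge z)-\delta\ \le\ \E[Z\ind_{\{Z>z\}}]\ \le\ \Prob(Z>z)+\E(Z-1)_+ .
\]
Therefore $\Prob(Z=z)\le\min\{1,\,2\delta+\sqrt{2\delta}\}\le2\sqrt{2\delta}=\sqrt{80/q}<9/\sqrt q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G$ and $H$ be independent and uniform in $\cG$. By Lemma~\ref{lem:read}, $\vh_G=\vh_H$ implies $S(G)=S(H)$. Conditioning on $H$ and applying Lemma~\ref{lem:atom}, this has probability at most $9/\sqrt q=9(r-1)^{-h/2}$.
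\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:source}]
Take $h=\lfloor\frac{\log n}{10\log(r-1)}\rfloor$. Since $r<(2\log n)^{1/2}$, we have $h\ge1$ for large $n$. Since $0<\log(r-1-\epsilon)<\log(r-1)$, this height is within the permitted bound. The permitted number of layers is at least one. Take a proper NGNN of height $h$ with one layer, or with any larger permitted number. As $n^{1/10}/(r-1)<(r-1)^h\le n^{1/10}$, Theorem~\ref{thm:main} applies, and the fraction of pairs that are not distinguished is at most
\[
9\sqrt{r-1}\;n^{-1/20}\le9(2\log n)^{1/4}\,n^{-1/20}=o(1).\qedhere
\]
\end{proof}

\end{document}
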